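# Update Criteria for Reduced Hessian SQP with Discontinuous Bases: Limits of R-Linear Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xie and Byrd proved R-linear convergence of reduced Hessian SQP under the Nocedal–Overton and positive curvature update criteria, assuming a Lipschitz continuous null space basis. This paper determines, for the $l_1$ merit function, what remains true when the bases are only bounded and uniformly linearly independent. The Nocedal–Overton criterion then loses linear convergence. Suppose the method uses step halving, and takes its bases from Householder QR or from LU with partial pivoting. For every $a>0$ and $N\ge2$ there are a $C^N$ problem in four variables and initial data for which the iterates converge to a nondegenerate minimizer with error eventually at least $k^{-a}$. Conversely, every run converging to such a minimizer has error $O(k^{-a})$ for some $a>0$. If the exponent $1+\epsilon$ in the criterion is replaced by $q>0$, all such runs are R-linear exactly when $q\le1/2$. Under the positive curvature criterion they are always R-linear.

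**Key words.** constrained optimization, reduced Hessian algorithms, BFGS update, null space basis, lower bounds

**AMS subject classifications.** 65K05, 90C30, 90C53, 90C55

## 1. Introduction

This paper concerns the rate at which reduced Hessian successive quadratic programming (RHSQP) solves

$$\min f(x)\quad\text{subject to}\quad c(x)=0, \tag{1.1}$$

where $f:R^n\to R$, $c:R^n\to R^t$ and $n>t$. At each iterate the method chooses a basis $Z_k$ for the null space of the constraint Jacobian. It approximates the reduced Hessian of the Lagrangian by a BFGS matrix $B_k$. If the gradient difference is taken along the whole step, the normal component of the step contaminates the update, so an update criterion is used to discard some pairs.

Nocedal and Overton [10] accept a pair when the ratio of the normal to the tangential component is at most a multiple of $(k+1)^{-1-\epsilon}$. Xie and Byrd [11] introduced a positive curvature criterion, and also a variant of the Nocedal–Overton criterion that counts updates instead of iterations. They proved R-linear convergence of a line search method for all three criteria. Their analysis allows non-orthogonal bases, but it assumes that $Z_k=Z(x_k)$ with $Z$ Lipschitz continuous near the solution [11, Assumption 4.1].

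Standard factorizations need not satisfy that assumption. Coleman and Sorensen [5] showed that Householder QR gives a discontinuous basis, and an LU basis can jump when the pivots change. Byrd and Schnabel [4] showed that in general no basis depends continuously on the Jacobian everywhere. Remedies aimed at preserving superlinear convergence are given in [4, 5, 7].

One might expect a *linear* rate to be insensitive to this issue. When every iteration makes an update with bounded curvature, the argument of Byrd and Nocedal [2, 3] gives R-linear convergence without comparing successive bases. We show that with skipped updates the answer depends on the criterion. The following results hold for the $l_1$ merit function, for uniformly bounded and uniformly independent bases, and for runs that converge to a nondegenerate minimizer.

- The Nocedal–Overton criterion can converge more slowly than any prescribed negative power of $k$. With step halving, this can be caused by a sign change in one column of $Z_k$, produced by standard QR or LU (Theorem 4.4).
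- Some negative power of $k$ is always an upper bound on the error (Theorem 3.4).
- A threshold of order $k^{-q}$ guarantees R-linear convergence for all such bases if and only if $q\le1/2$ (Theorems 3.6 and 4.1).
- The two criteria of Xie and Byrd need no continuity of the basis. For the Nocedal–Overton criterion, convergence of $Z_k$ is enough (Theorem 3.6).

Xie and Byrd suspected from their experiments that dependence on the iteration number makes the Nocedal–Overton criterion too restrictive. These results confirm this in the worst case. The closest earlier lower bounds known to us are the examples of Byrd [1] and Yuan [12], in which one-step superlinear convergence fails but two-step superlinear convergence holds.

Section 2 states the algorithm, Section 3 proves the upper bounds, and Section 4 constructs the examples.

We write $g_k=\nabla f(x_k)$, $c_k=c(x_k)$, $A_k=\nabla c(x_k)\in R^{n\times t}$ and $L=f+\lambda^Tc$. The iterations that update $B_k$ form the set $S_1$, and the others form $S_2$. The number of updates made before iteration $k$ is $j_k$. Unmarked norms are Euclidean, and $X\asymp Y$ means that $X/Y$ lies between two positive constants.

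## 2. The Algorithm and Three Update Criteria

Let the columns of $Z_k$ be a basis of the null space of $A_k^T$, and let $(A_k)_L^{-1}$ be a left inverse of $A_k$. Put

$$r_k=Z_k^Tg_k,\qquad p_k=-B_k^{-1}r_k,\qquad \lambda_k=-(A_k)_L^{-1}g_k,$$

$$h_k=Z_kp_k,\qquad v_k=-(A_k)_L^{-T}c_k,\qquad d_k=h_k+v_k .$$

The merit function is $\phi_\mu=f+\mu\|c\|_1$. Its directional derivative along $d_k$ is $-E_k$, where

$$E_k=D_k+\mu\|c_k\|_1-\lambda_k^Tc_k,\qquad D_k=r_k^TB_k^{-1}r_k .$$

The following is the algorithm of [11] for this merit function.

**Algorithm 2.1.** Choose $\eta\in(0,\frac12)$, $0<\tau\le\tau'<1$, $\rho>0$, $\mu_0\ge2\rho$, a point $x_1$ and a positive definite matrix $B_1$. For $k=1,2,\dots$:

1. Choose $Z_k$ and $(A_k)_L^{-1}$, and compute $d_k$ and $\lambda_k$.
2. Put $\mu_k=\mu_{k-1}$ if $\mu_{k-1}\ge\|\lambda_k\|_\infty+\rho$, and $\mu_k=\|\lambda_k\|_\infty+2\rho$ otherwise.
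3. Starting from $\alpha=1$, replace $\alpha$ by a number in $[\tau\alpha,\tau'\alpha]$ until
$$\phi_{\mu_k}(x_k+\alpha d_k)\le\phi_{\mu_k}(x_k)-\eta\alpha E_k .$$
Call the result $\alpha_k$, and put $x_{k+1}=x_k+\alpha_kd_k$.
4. Put $s_k=\alpha_kp_k$ and $y_k=Z_k^T[\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k)]$. If the update criterion holds, put
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$
Otherwise put $B_{k+1}=B_k$. □

Step 2 ensures that $E_k\ge D_k+\rho\|c_k\|_1$. The case $\tau=\tau'=\frac12$, which is used in the experiments of [11], is called step halving.

For constants $\zeta>0$ and $q>0$ we consider the criteria

$$\|v_k\|\le\zeta(k+1)^{-q}\|h_k\|\quad\text{and}\quad s_k^Ty_k>0, \tag{2.1}$$

$$\|v_k\|\le\zeta(j_k+1)^{-q}\|h_k\|\quad\text{and}\quad s_k^Ty_k>0, \tag{2.2}$$

$$s_k^Ty_k>\zeta\|\alpha_kv_k\|^2 . \tag{2.3}$$

For $q>1$, (2.1) is the Nocedal–Overton criterion and (2.2) is the variant [11, (4.19)]. Criterion (2.3) is the positive curvature criterion. In the three cases we put $\gamma_k=(k+1)^{-q}$, $\gamma_k=(j_k+1)^{-q}$ and $\gamma_k=1$, respectively.

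## 3. Convergence Rates with Arbitrary Bases

The following assumption holds throughout this section. It imposes no relation between successive bases.

**Assumption 3.1.**

1. The functions $f$ and $c$ are $C^2$ near a feasible point $x^*$, and $\nabla c(x^*)$ has full rank. Also $\nabla_xL(x^*,\lambda^*)=0$, and $G^*=\nabla_{xx}^2L(x^*,\lambda^*)$ is positive definite on the null space of $\nabla c(x^*)^T$.
2. The iterates converge to $x^*$ and are different from $x^*$.
3. The matrices $Z_k$, $(Z_k^TZ_k)^{-1}$ and $(A_k)_L^{-1}$ are bounded.

We put $e_k=\|x_k-x^*\|$. The letter $C$ denotes positive constants that are independent of $k$.

### 3.1. Estimates near the minimizer

We have $\lambda_k-\lambda^*=-(A_k)_L^{-1}(g_k+A_k\lambda^*)\to0$. Hence $\mu_k$ is eventually equal to a constant $\mu\ge\|\lambda^*\|_\infty+\rho$. Put $\Delta_k=\phi_\mu(x_k)-\phi_\mu(x^*)$.

The next three lemmas adapt estimates from [3, 11]. Their proofs show that continuity of the basis is not involved.

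**Lemma 3.1.** *For large $k$,*

$$C^{-1}(e_k^2+\|c_k\|)\le\Delta_k\le C(\|r_k\|^2+\|c_k\|), \tag{3.1}$$

$$\Delta_k-\Delta_{k+1}\ge C^{-1}\min\{E_k,\ E_k^2/\|d_k\|^2\}. \tag{3.2}$$

*If $\|d_k\|^2$ is at most a sufficiently small constant times $\|c_k\|$, then $\alpha_k=1$ and $\|c_{k+1}\|\le C\|d_k\|^2$.*

*Proof.* Write

$$\Delta_k=[L(x_k,\lambda^*)-L(x^*,\lambda^*)]+[\mu\|c_k\|_1-\lambda^{*T}c_k].$$

The first bracket lies between $C^{-1}e_k^2-C\|c_k\|^2$ and $Ce_k^2$. The second lies between $\rho\|c_k\|_1$ and $C\|c_k\|$.

Let $\tilde Z(x)$ be an auxiliary $C^1$ orthonormal null space basis near $x^*$. The map $(\tilde Z^T\nabla f,c)$ has a nonsingular Jacobian at $x^*$, and $\|\tilde Z(x_k)^Tg_k\|\le C\|r_k\|$. Thus $e_k\le C(\|r_k\|+\|c_k\|)$, and (3.1) follows.

If $\alpha\le1$ and $\alpha\|d_k\|$ is small, Taylor's theorem gives

$$\phi_\mu(x_k+\alpha d_k)\le\phi_\mu(x_k)-\alpha E_k+C\alpha^2\|d_k\|^2 .$$

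This applies to the last rejected trial step, whose length is at most $\|x_{k+1}-x_k\|/\tau$. Hence $\alpha_k\ge C^{-1}\min\{1,E_k/\|d_k\|^2\}$, which gives (3.2). The last assertion follows from the same expansion with $\alpha=1$ and from $c_k+A_k^Td_k=0$. □

**Lemma 3.2.** *Under each of (2.1)–(2.3), for large $k$,*

$$\|s_k\|^2+\|y_k\|^2\le Cs_k^Ty_k\qquad(k\in S_1), \tag{3.3}$$

$$\|h_k\|+\|v_k\|\le C\|c_k\|/\gamma_k\qquad(k\in S_2). \tag{3.4}$$

*Proof.* We have $y_k=\alpha_kZ_k^T(G^*+o(1))d_k$ and $A_k^Th_k=0$. Therefore

$$s_k^Ty_k\ge\alpha_k^2(C^{-1}\|h_k\|^2-C\|v_k\|^2),\qquad \|s_k\|+\|y_k\|\le C\alpha_k(\|h_k\|+\|v_k\|).$$

Under (2.1) or (2.2), either $S_1$ is finite or $\|v_k\|/\|h_k\|\to0$ along $S_1$, so (3.3) holds. Under (2.3), add a sufficiently large multiple of (2.3) to the first inequality.

At a skipped iteration, either $\|v_k\|>\zeta\gamma_k\|h_k\|$ or $s_k^Ty_k\le\zeta\|\alpha_kv_k\|^2$. In the second case the first inequality gives $\|h_k\|\le C\|v_k\|$. Since $\|v_k\|\le C\|c_k\|$, (3.4) follows. □

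Let $\psi(B)=\operatorname{tr}B-\ln\det B$. We use two facts from Byrd and Nocedal [2]. First, every BFGS update satisfies

$$\psi(B_{k+1})\le\psi(B_k)+\frac{\|y_k\|^2}{s_k^Ty_k}-1-\ln\frac{s_k^Ty_k}{\|s_k\|^2}. \tag{3.5}$$

Second, under (3.3) there is a constant $C$ such that, for every $j$, at least half of the first $j$ updating iterations satisfy $\|p_k\|\le C\|r_k\|$ and $\|r_k\|^2\le CD_k$. This is also [11, Theorem 3.2].

**Lemma 3.3.** *If (3.3) holds, then $\psi(B_k)+\|B_k\|\le C(j_k+1)$, and there is $b>0$ such that*

$$\Delta_k\le C\exp(-bj_k). \tag{3.6}$$

*Proof.* The first bound follows from (3.5) and $\|B\|\le2\psi(B)$. At the iterations singled out by the second fact, $\|d_k\|^2\le CE_k$ and $\Delta_k\le CE_k$ for large $k$. By (3.2), each of them reduces $\Delta_k$ by a fixed factor. No late iteration increases $\Delta_k$. □

### 3.2. A polynomial rate

Estimate (3.6) is useful when updates are frequent. When they are rare, $B_k$ has had few opportunities to become ill conditioned. Balancing the two cases gives a rate for any criterion that satisfies (3.3).

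**Theorem 3.4.** *Let Assumption 3.1 hold. For every update criterion that ensures $s_k^Ty_k>0$ on $S_1$ and (3.3), there is $a>0$ such that $\Delta_k=O(k^{-a})$, and hence $e_k=O(k^{-a/2})$. If (2.1) is used and $Z_k$ converges, this holds for every $a>0$.*

*Proof.* Put $\Gamma_k=\exp\psi(B_k)$. Since $\xi-\ln\xi\ge|\ln\xi|$ for $\xi>0$, both $\|B_k\|$ and $\|B_k^{-1}\|$ are at most $\Gamma_k$. Thus $\|p_k\|^2$ and $\|r_k\|^2$ are at most $\Gamma_kD_k$. It follows that $\|d_k\|^2$ and $\Delta_k$ are at most $C\Gamma_kE_k$. By (3.2),

$$\Delta_{k+1}\le(1-C^{-1}\Gamma_k^{-2})\Delta_k$$

for large $k$.

Suppose that $\psi(B_k)\le C+\theta j_k$, as is true for some $\theta>0$ by Lemma 3.3. Since $j_k$ is nondecreasing,

$$\Delta_k\le C\exp\{-C^{-1}k\exp(-2\theta j_k)\}.$$

If $\exp(4\theta j_k)\le k$, this is at most $C\exp(-\sqrt k/C)$. Otherwise (3.6) gives $\Delta_k\le Ck^{-b/(4\theta)}$. So we may take $a=b/(4\theta)$.

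Now let (2.1) be used and let $Z_k\to Z_*$. A fixed change of reduced coordinates, which does not alter the iterates, makes $Z_*^TG^*Z_*=I$. Then $y_k=s_k+o(\|s_k\|)$ along $S_1$, so the added terms in (3.5) tend to zero. Hence $\theta$ can be taken arbitrarily small. □

### 3.3. R-linear convergence

Let one of (2.1)–(2.3) be used, and consider only large $k$. Call $k\in S_2$ *nearly feasible* if $\|c_k\|\le\epsilon_0\gamma_k^2$. For a sufficiently small constant $\epsilon_0$, Lemma 3.1 and (3.4) show that such an iteration satisfies

$$\|c_{k+1}\|\le C\gamma_k^{-2}\|c_k\|^2\le\tfrac12\|c_k\|. \tag{3.7}$$

At every other skipped iteration, (3.2) and (3.4) give

$$\Delta_k-\Delta_{k+1}\ge C^{-1}\gamma_k^2 . \tag{3.8}$$

Finally, (3.1), (3.4) and $\|r_k\|\le\|B_k\|\|p_k\|$ give

$$\Delta_k\le C(j_k+1)^2\gamma_k^{-2}\|c_k\|\qquad(k\in S_2). \tag{3.9}$$

The use of consecutive skipped iterations in the next lemma is taken from [11, Section 4.4].

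**Lemma 3.5.** *If $(j_k+1)^2\gamma_k^{-4}\Delta_k\to0$, then the iterates converge R-linearly.*

*Proof.* By (3.1), all late skipped iterations are nearly feasible. If $k$ is large and $k,k+1\in S_2$, then (3.7) and (3.9) give

$$\Delta_{k+1}\le C(j_k+1)^2\gamma_k^{-4}\Delta_k^2\le\tfrac12\Delta_k .$$

If $j_k\le k/4$, there are at least $k/2-C$ such pairs before iteration $k$, so $\Delta_k\le C2^{-k/2}$. Otherwise (3.6) gives $\Delta_k\le C\exp(-bk/4)$. □

**Theorem 3.6.** *Under Assumption 3.1, Algorithm 2.1 converges R-linearly in each of the following cases:*

1. *criterion (2.2) or (2.3) is used;*
2. *criterion (2.1) is used and $Z_k$ converges;*
3. *criterion (2.1) is used with $q\le\frac12$.*

*Proof.* We verify the hypothesis of Lemma 3.5. In case 1 it follows from (3.6) if $j_k\to\infty$, and from $\Delta_k\to0$ otherwise. In case 2 it follows from Theorem 3.4.

In case 3, Theorem 3.4 gives $\Delta_k=O(k^{-a})$ for some $a\in(0,1)$. By (3.8), the interval $[K,2K)$ contains at most $CK^{2q-a}\le CK^{1-a}$ skipped iterations that are not nearly feasible.

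If $j_{2K}\ge K^{1-a}$, then $\Delta_{2K}\le C\exp(-bK^{1-a})$. Otherwise the interval contains at least $K^a/C$ consecutive nearly feasible iterations. Apply (3.7) along them and (3.9) at the last one. This gives $\Delta_{2K}\le CK^32^{-K^a/C}$. Thus $\Delta_k$ decreases faster than every power of $1/k$. □

## 4. Sublinear Convergence

Both examples run in cycles. Each cycle contains one update, which multiplies $\|B_k^{-1}\|$ by a large factor. The cycle also contains a long stretch of short steps, during which a small constraint violation makes (2.1) reject every update. The lengths of the cycles grow geometrically, while each cycle reduces the error by a factor close to one.

The null space has dimension two, and $Z_k=\bar Z(x_k)R_k$, where $\bar Z$ is a smooth reference basis and $R_k$ is orthogonal. We work in the reference basis. Thus $B,r,p,s,y$ stand for $R_kB_kR_k^T$, $R_kr_k$, $R_kp_k$, $R_ks_k$, $R_ky_k$. The formulas of Section 2 are unchanged, and a change of basis conjugates $B$ by $R_{k+1}R_k^T$.

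With $s^\perp=(-s_2,s_1)^T$, the BFGS update in two dimensions satisfies

$$B_+=\frac{yy^T}{s^Ty}+\frac{\det B}{s^TBs}\,s^\perp s^{\perp T},\qquad \det B_+=\frac{s^Ty}{s^TBs}\det B . \tag{4.1}$$

In both examples the reduced Hessian at the solution $x^*=0$ is $G=\operatorname{diag}(\delta^2,1)$.

### 4.1. Every exponent above one half

**Theorem 4.1.** *Let $q>\frac12$, $\zeta>0$ and $a>0$. Fix the constants and the backtracking rule of Algorithm 2.1, and use criterion (2.1). For a suitable $\delta>0$, the problem*

$$\min\ \tfrac12(\delta^2u_1^2+u_2^2)\quad\text{subject to}\quad (u_2^2-w)/\mu_0=0$$

*in the variables $x=(u_1,u_2,w)$ admits a choice of $x_1$, $B_1$, bases and left inverses such that Assumption 3.1 holds and $e_k\ge k^{-a}$ for all large $k$.*

*Proof.* Use the left inverse $(0,0,-\mu_0)$ and the reference basis with columns $(1,0,0)^T$ and $(0,1,2u_2)^T$. Put $z=u_2^2-w$. Then $\lambda_k=0$, $\mu_k=\mu_0$, $r=Gu$, $y=Gs$ and $\|v\|=|z|$. A step changes $z$ to

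$$z_+=(1-\alpha)z+\alpha^2p_2^2 . \tag{4.2}$$

We start with $z=0$, so $z$ stays nonnegative and the merit function is $\phi=f+z$. For $0\le\alpha\le1$,

$$\phi(x+\alpha d)=\phi(x)-\alpha E+\tfrac12\alpha^2Q,\qquad E=D+z,\quad Q=\delta^2p_1^2+3p_2^2 .$$

A trial step is therefore accepted exactly when $\alpha\le2(1-\eta)E/Q$.

Let $K$ be a large integer and put $\delta=K^{-2}$. The symbols $O$ and $o$ refer to $K\to\infty$, uniformly over the run. Number the cycles $i=-i_0,-i_0+1,\dots$, and put $i^+=\max\{i,1\}$. Let $\beta=\beta_i$ be the value of $\delta\sqrt{2\phi}$ at the start of cycle $i$. We show that every cycle can start with

$$z=0,\qquad |u_2|\le3\beta/K,\qquad \tfrac12\le\operatorname{tr}B\le2,\qquad \det B\le K^{-3i^+}. \tag{4.3}$$

Initially, take $u_2=w=0$ and $B=\operatorname{diag}(1,K^{-3})$.

*Step 1: choosing the direction.* Suppose that $B$ satisfies the bounds in (4.3) and that

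$$|u_2|\le3\beta/K,\qquad z\le\beta^2/2,\qquad (1-14\delta^2)\beta^2\le2\delta^2\phi\le\beta^2 . \tag{4.4}$$

Then the components of $r$ satisfy $r_1^2=\delta^2(2\phi-u_2^2-2z)=(1+o(1))\beta^2$ and $r_2=o(\beta)$. The eigenvalues $\ell<\Lambda$ of $B^{-1}$ satisfy $\frac12\le\ell\le2+o(1)$ and $\Lambda\ge K^{3i^+}/4$.

Rotate the basis so that the eigenvector for $\Lambda$ makes an angle $\theta\in[\pi/4,3\pi/4]$ with $r$. Then

$$p=-\xi r+\xi'r^\perp,\qquad \xi=\ell+(\Lambda-\ell)\cos^2\theta,\qquad \xi'=-(\Lambda-\ell)\sin\theta\cos\theta .$$

As $\theta$ varies, $\xi'$ takes every value with $|\xi'|\le2K^{i^+}$. For these values, $0\le\xi-\ell\le2\xi'^2/(\Lambda-\ell)=o(1)$. By the intermediate value theorem, $p_2=-\xi r_2+\xi'r_1$ can be given any value with $|p_2|\le K^{i^+}\beta$. For this choice,

$$D=(\ell+o(1))\beta^2,\qquad \beta^2/3\le E\le3\beta^2,\qquad \|p\|\le3K^{i^+}\beta .$$

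If $|p_2|\le3\delta\beta$, then $D=-r^Tp$ gives $|p_1|=(\ell+o(1))\beta$. In that case $Q=O(\delta^2\beta^2)$, so the unit step is accepted.

*Step 2: one cycle.* A cycle has three parts. We always choose $p_2u_2\le0$. That no update occurs in parts (b) and (c) is verified in Step 3.

(a) Take one step with $|p_2|=3\delta\beta$. It is a unit step with $v=0$, so $B$ is updated. By (4.1),

$$\operatorname{tr}B_+=\frac9{\ell^2+9}+o(1)\in[\tfrac12,2],\qquad \det B_+=O(K^{-4})\det B\le K^{-3}\det B .$$

Afterwards $z=9\delta^2\beta^2$ and $|u_2|\le(3/K)(1-1/K)\beta$.

(b) Take $N_i$ steps with $|p_2|=K^i\beta$, where $N_i=K^{2i-1}$ for $i\ge1$ and $N_i=0$ otherwise. Each has $\alpha\le2E/Q\le2K^{-2i}$. Hence

$$\alpha|p_2|\le2\beta/K,\qquad \sum\alpha\le2/K,\qquad \sum\alpha^2p_2^2\le4\beta^2/K .$$

The bound on $|u_2|$ from (a) persists, and (4.2) gives $\delta^2\beta^2\le z\le\beta^2/2$.

(c) Take one step with $p_2=0$. It is a unit step, and it restores $z=0$.

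At any stage of the cycle, $\phi$ has decreased by at most $\sum\alpha E\le7\beta^2$. Thus (4.4) holds throughout, by induction on the steps. Moreover $\beta_{i+1}\ge(1-14\delta^2)\beta_i$, so (4.3) holds for the next cycle. Part (a) decreases $\phi$ by at least $\eta\beta^2/3$. Therefore $\phi\to0$ and $x_k\to0$, and Assumption 3.1 holds.

*Step 3: the criterion.* Whatever $i_0$ is, we can take the initial $u_1$ so large that $\beta_1>\max\{1,3\zeta/\delta^2\}$. For $i\le0$ only part (c) needs checking. There $\|h\|=|p_1|\le3\beta$, so $\|v\|/\|h\|\ge\delta^2\beta/3>\zeta$.

For $i\ge1$ we have $\|h\|\le\|p\|+2|u_2p_2|\le4K^i\beta\max\{1,\beta\}$. In parts (b) and (c), therefore,

$$\|v\|/\|h\|\ge\tfrac14\delta^2K^{-i}(1-14\delta^2)^i .$$

The threshold in (2.1) is at most $\zeta(i_0+N_{i-1})^{-q}$. Choose $K$ so large that $K^{2q-1}(1-14\delta^2)>1$. The ratio then exceeds the threshold for all large $i$, and a large $i_0$ takes care of the remaining values of $i$.

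Finally, in cycle $i\ge2$ we have $k\ge K^{2i-3}$ and $e_k\ge\frac12(1-14\delta^2)^i$. Hence $e_k\ge C^{-1}k^{-a'}$ with $a'=-\ln(1-14\delta^2)/(2\ln K)$. For large $K$, $a'<a$. □

### 4.2. Bases computed by LU or QR

Theorem 4.1 lets the bases be chosen freely. For the Nocedal–Overton exponents $q>1$, they can instead be computed by either of the following routines.

- **LU.** Gaussian elimination with partial pivoting is applied to $A_k$, and the pivot rows identify the basic variables. The nonbasic rows of $Z_k$, in their natural order, form the identity. The left inverse uses only the basic rows.
- **QR.** Householder QR is applied to $A_k$ with the usual sign choice: each diagonal entry of $R$ has the sign opposite to the leading entry of the column being reduced. The last $n-t$ columns of $Q$ form $Z_k$, and the left inverse is the pseudo-inverse.

We first arrange for the sign of one basis vector to change while the null space stays fixed. Let $a_1=(0,1,1,0)^T$. Let $a_2=(2,1,0,0)^T$ for LU and $a_2=(\frac12,1,0,0)^T$ for QR. For $0<\sigma\le1$ put

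$$A(\vartheta)=(\,a_1+\vartheta\sigma a_2\quad\ \sigma a_2\,).$$

**Lemma 4.2.** *For each routine there are a matrix $Z_0$ and a vector $\bar n$, with $a_1^T\bar n=0$ and $a_2^T\bar n=1$, such that the following hold for small $\vartheta\ne0$, uniformly in $\sigma$.*

1. *The basis computed from $A=A(\vartheta)$ is $Z_0\operatorname{diag}(\operatorname{sign}\vartheta,1)$.*
2. *$A_L^{-T}A^T\bar n=\bar n$.*
3. *If $g^T\bar n=0$, then $\|A_L^{-1}g\|\le C\|g\|$.*

*Proof.* For both routines the second basis vector is $(0,0,0,1)^T$.

For LU, the first pivot is in row 2 if $\vartheta>0$ and in row 3 if $\vartheta<0$. The second pivot is in row 1 in both cases. The first basis vector is therefore $\operatorname{sign}(\vartheta)(\frac12,-1,1,0)^T$. Take $\bar n=(\frac12,0,0,0)^T$, which is supported on a basic variable.

For QR, $Q$ is a product of two reflectors, so $\det Q=1$. The first basis vector is thus $\sigma(a_1\times a_2)/(R_{11}R_{22})$, with the cross product taken in the first three coordinates. The sign of $R_{11}$ is opposite to that of $\vartheta$. As $\vartheta\to0^\pm$, the first reflector tends to the one that interchanges $(1,0,0,0)^T$ and $\mp a_1/\sqrt2$. The second entry of the image of $a_2$ then tends to $\frac12\mp\frac1{2\sqrt2}>0$. Hence $R_{22}<0$ for both signs of $\vartheta$. Take $\bar n$ in the span of $a_1$ and $a_2$.

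This proves 1 and 2. For 3, put $\lambda=A_L^{-1}g$. By 2, $\bar n^TA\lambda=0$, so $\lambda_2=-\vartheta\lambda_1$ and $A\lambda=\lambda_1a_1$. The projector $AA_L^{-1}$ takes at most two values as $\vartheta$ and $\sigma$ vary, so $|\lambda_1|\le C\|g\|$. □

Let $T$ be the matrix that interchanges the two coordinates of $R^2$. Choose an orthogonal $U$ with $U^T\operatorname{diag}(-1,1)U=T$, and use the reference basis $\bar Z=Z_0U$. A change in the sign of $\vartheta$ then replaces $B$ by $TBT$.

Next we give a family of matrices that is preserved by an update followed by a sign change. Let $M>1$ be a power of 2, and define $\delta\in(0,1)$ by $(1+\delta^2)^2=4M\delta^2$. Put

$$b=(1,\delta)^T,\qquad b'=(1,-\delta)^T,\qquad \ell=\frac{2\delta^2}{1+\delta^4}<1,\qquad \bar r=\frac{1+\delta^2}2\,b,$$

and, for large $\Lambda$,

$$B(\Lambda)=\tfrac12bb^T+\varepsilon\,b'b'^T,\qquad 1/\varepsilon=2\ell\Lambda-2 .$$

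Note that $B(\Lambda)b=\bar r+O(1/\Lambda)$.

**Lemma 4.3.** *Let $B=B(\Lambda)$ and $H=B^{-1}$, with $M$ fixed and $\Lambda\to\infty$.*

1. *We have $b^TBb\ge Mb^TGb$. The update with $s$ parallel to $b$ and $y=Gs$ gives $TB_+T=B(M\Lambda)$.*
2. *The eigenvalues of $GH$ are $\tilde\Lambda=\Lambda+O(1)$ and $\tilde\ell=\ell+O(1/\Lambda)$. There are corresponding eigenvectors $m,m'$, orthonormal in the inner product defined by $H$, such that*
$$\|m\|\asymp\Lambda^{-1/2},\qquad \|Hm\|\asymp\Lambda^{1/2},\qquad m'=b/\sqrt2+O(1/\Lambda).$$

*Proof.* Direct calculation gives $Gb=\delta Tb$, $b^\perp=Tb'$ and

$$b^TGb=2\delta^2,\qquad \det B=2\delta^2\varepsilon,\qquad b^TBb=2\delta^2\,(M+2\varepsilon(M-1)).$$

By (4.1), $TB_+T=\frac12bb^T+\varepsilon_+b'b'^T$, where $1/\varepsilon_+=M/\varepsilon+2(M-1)=2\ell M\Lambda-2$. This proves 1.

We also have $\operatorname{tr}(GH)=(\frac12+\varepsilon)(1+\delta^4)/\det B=\Lambda$ and $\det(GH)=\ell\Lambda-1$, which give the eigenvalues. The estimates for $m$ follow from $Hm=\tilde\Lambda G^{-1}m$ and $m^THm=1$. Finally, $m'=\tilde\ell BG^{-1}m'$ is a multiple of $b$ up to $O(1/\Lambda)$. The multiple is determined, up to sign, by $\tilde\ell\,m'^TG^{-1}m'=1$ and $b^TG^{-1}b=2/\ell$. □

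As in other quasi-Newton counterexamples, such as [6, 9], we prescribe the run first and then construct functions that generate it. Local corrections to a quadratic are used for this purpose in [8].

**Theorem 4.4.** *Let $q>1$, $\zeta>0$, $a>0$ and an integer $N\ge2$ be given. Let Algorithm 2.1 use criterion (2.1), step halving, any admissible $\eta,\rho,\mu_0$, and either the LU or the QR routine. There are $C^N$ functions $f:R^4\to R$ and $c:R^4\to R^2$, with $f$ convex, and initial data $x_1,B_1$ such that Assumption 3.1 holds and*

$$\|x_k-x^*\|\ge k^{-a}\qquad\text{for all large }k .$$

*The bases $Z_k$ take only two values, which differ in the sign of one column.*

*Proof.* Choose $\theta$ with $\max\{\frac12,\frac1q\}<\theta<1$, and put

$$\chi=\min\{\theta-\tfrac12,\ 1-\theta,\ \tfrac12(\theta q-1)\}>0 .$$

Since $\ell\to0$ as $M\to\infty$, we can fix $M$ so that

$$(1-\ell)^{2N}\ge M^{-\chi},\qquad a':=-4\ln(1-\ell)/\ln M<a . \tag{4.5}$$

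The cycles are numbered $i\ge i_0$. In cycle $i$ put

$$\Lambda=M^i,\quad \beta=(1-\ell)^{2i},\quad \varrho=\Lambda^{-\chi},\quad \nu=\Lambda^{-\theta},\quad \omega_i=\beta^2\varrho .$$

By (4.5), $\varrho\le\beta^N$. Constants below may depend on $M$ and on the data of the theorem, but not on $i$, $i_0$ or $\sigma$. The symbol $o(1)$ refers to $i_0\to\infty$.

*Step 1: the form of the problem.* Fix a vector $\bar n'$ that completes $\bar n$ and the columns of $\bar Z$ to a basis of $R^4$. Write $x=\bar Zu+(w/\sigma)\bar n+w'\bar n'$, and define

$$f(x)=F(u),\qquad c(x)=A(\vartheta(u))^T\big(x-\omega(u)\bar n/\sigma\big).$$

The functions $F,\omega,\vartheta$ on $R^2$ are constructed in Step 3. Near the iterates of cycle $i$ they will satisfy $\omega\equiv\omega_i$ and $\vartheta\equiv(-1)^i\omega_i$.

Put $z=w-\omega(u)$. On the hyperplane $w'=0$ we have $c=z\,(\vartheta(u),1)^T$. At an iterate on this hyperplane, $\nabla c=A(\vartheta)$, and Lemma 4.2 gives $v=-z\bar n/\sigma$. Thus $w'$ remains zero.

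Since $\bar Z^TA(\vartheta)=0$ for every $\vartheta$, we have $r=\nabla F(u)$ and $y=r_+-r$. Also $\lambda^Tc=g^Tv=0$. As long as $\mu_k=\mu_0$, therefore,

$$E=D+\mu_0(1+\omega_i)|z| .$$

Within a cycle $z_+=(1-\alpha)z$. Each cycle will end with $z=0$, so cycle $i$ starts with $z=\omega_{i-1}-\omega_i\asymp\beta^2\varrho$. We give $z$ this value in the first cycle as well.

*Step 2: the prescribed run.* Throughout cycle $i$ the matrix is $B=B(\Lambda)$. Write $r=\xi m+\xi'm'$, with $m,m'$ as in Lemma 4.3. Then

$$D=\xi^2+\xi'^2,\qquad p^TGp=\tilde\Lambda\xi^2+\tilde\ell\xi'^2 . \tag{4.6}$$

All reduced gradients below have $\|r\|\asymp\beta$. Hence $D\ge\beta^2/C$ and $E=(1+o(1))D$. A cycle has four parts.

(a) The cycle starts with

$$r=\beta\,(B(\Lambda/M)b-Gb)=\beta\,(\bar r-Gb+O(1/\Lambda)).$$

Put $\xi_0=\beta(1-\ell)(1+\delta^2)/\sqrt2$. Then $\xi'=\tilde\ell\,r^TG^{-1}m'=\xi_0+O(\beta/\Lambda)$, and so $\xi m=\beta(\ell\bar r-Gb+O(1/\Lambda))$. Since $b$ is not an eigenvector of $G$, we have $|\xi|\asymp\beta\Lambda^{1/2}$.

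Take $\alpha=1/\Lambda$, which gives $r+Gs=\xi_0m'+O(\beta/\Lambda)$. Prescribe $\xi_0(m+m')$ as the next reduced gradient.

(b) Put $G'=(1+\nu)(\Lambda/\tilde\Lambda)G=G+O(\nu)$. In this part prescribe $r_+=r+G's$. Take steps with $\alpha=2/\Lambda$ as long as

$$p^TG'p/\Lambda\le(1-\eta)E . \tag{4.7}$$

Each such step multiplies $\xi$ by $-(1+2\nu)$, and multiplies $\xi'$ by a factor $1-O(1/\Lambda)$ less than one.

By (4.6), condition (4.7) has the form $\xi^2/\xi'^2\le(1-\eta)/\eta+o(1)$. It holds initially because $\eta<\frac12$. It first fails after $\asymp1/\nu=\Lambda^\theta$ steps, with $|\xi|=O(\beta)$. At that point take one step with $\alpha=1/\Lambda$, which multiplies $\xi$ by $-\nu$.

Throughout this part $\xi'=\xi_0(1+O(\Lambda^{\theta-1}))$. Thus

$$r=\beta\,((1-\ell)\bar r+O(\varrho)),\qquad \|s\|=O(\beta\Lambda^{-1/2}).$$

The sum of the $\alpha$'s in (a) and (b) is $o(1)$, so we still have $z\asymp\beta^2\varrho$.

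(c) Take a unit step, which makes $z=0$. Since now $|\xi|=O(\nu\beta)$,

$$r+Gs=(1-\tilde\Lambda)\xi m+(1-\tilde\ell)\xi'm'=\beta\,((1-\ell)^2\bar r+O(\varrho)).$$

Prescribe $(1-\ell)^2\beta Bb$ as the next reduced gradient.

(d) Take the unit step $s=-(1-\ell)^2\beta b$, prescribe $r_+=r+Gs$, and update $B$. The new reduced gradient is the one required at the start of cycle $i+1$. The sign of $\vartheta$ changes there, so the matrix becomes $B(M\Lambda)$ by Lemma 4.3.

*Step 3: the functions.* Number the prescribed reduced gradients and steps consecutively as $r^{(k)},s^{(k)}$, and put $\pi_k=r^{(k+1)}-r^{(k)}-Gs^{(k)}$. The sum of the norms $\|\pi_k\|$ over a cycle is $O(\beta\varrho)$. Indeed, parts (a) and (b) contribute $O(\beta\Lambda^{-1/2})$, part (c) contributes $O(\beta\varrho)$, and part (d) contributes zero. Define

$$\Pi_k=\sum_{j\ge k}\pi_j=O(\beta\varrho),\qquad u^{(k)}=G^{-1}(r^{(k)}+\Pi_k).$$

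Then $u^{(k+1)}-u^{(k)}=s^{(k)}$. The points of cycle $i$ lie within $O(\beta\varrho)$ of the three centers

$$\beta(G^{-1}\bar r-b),\qquad \beta(1-\ell)G^{-1}\bar r,\qquad \beta(1-\ell)^2G^{-1}\bar r .$$

The first point of the cycle is near the first center, the last point is near the third, and all others are near the second.

As $i$ varies, the centers form two geometric sequences on different lines through the origin. Hence there is $\epsilon_1>0$ such that the balls of radius $2\epsilon_1\beta$ about them are pairwise disjoint and avoid the origin. On each ball take a rescaled copy of a fixed smooth cutoff function, equal to one on the concentric ball of half the radius. For large $i_0$, all the points lie in the interiors of these smaller balls.

Define $F$ by adding to $\frac12u^TGu$, on each ball, the cutoff times a polynomial. For the first and third balls of a cycle, the polynomial is $-\Pi_k^T(u-u^{(k)})$, where $u^{(k)}$ is the point in that ball. For the second ball it is

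$$-\Pi_k^T(u-u^{(k)})+\tfrac12(u-u^{(k)})^T(G'-G)(u-u^{(k)}),$$

where $u^{(k)}$ is the first point in that ball. Then $\nabla F(u^{(k)})=r^{(k)}$ for every $k$. On the balls of cycle $i$, let $\omega$ and $\vartheta$ be the cutoff times $\omega_i$ and $(-1)^i\omega_i$, respectively. Let both vanish outside all the balls.

The derivatives of order $j\le N$ of all these corrections are $O(\varrho\beta^{2-j})=O(\beta^2)$. Their sums therefore converge in $C^N$. The functions $F-\frac12u^TGu$, $\omega$ and $\vartheta$ vanish to order $N$ at the origin, and they have $C^2$ norm $o(1)$. Thus $F$ is strongly convex, and $x^*=0$ is the unique solution. At this point $\nabla c=A(0)$, $\lambda^*=0$ and the reduced Hessian is $G$.

*Step 4: the line search.* By Lemma 4.2, $\|\lambda_k\|=O(\beta)=o(1)$, so $\mu_k=\mu_0$ for all $k$. At an iterate and for $0\le\alpha\le1$,

$$\phi(x+\alpha d)=F(u+\alpha p)+\mu_0\big(1+|\vartheta(u+\alpha p)|\big)\,\big|(1-\alpha)z-\omega(u+\alpha p)+\omega(u)\big| .$$

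Since $\nabla\omega(u)=\nabla\vartheta(u)=0$, the $C^2$ bounds give

$$\phi(x+\alpha d)=\phi(x)-\alpha E+\tfrac12(1+o(1))\,\alpha^2p^TGp .$$

The acceptance test thus has the form $\alpha\le(2(1-\eta)+o(1))D/p^TGp$, where $1<2(1-\eta)<2$. Recall that $\Lambda$ is a power of 2. By (4.6), the ratio $D/p^TGp$ behaves as follows.

- In (a) it is $(1+o(1))/\Lambda$, so halving stops at $1/\Lambda$.
- In (b) we have $|\xi|\ge\xi'$, so the ratio lies between $(1+o(1))/\Lambda$ and $(2+o(1))/\Lambda$. Every trial $\alpha\ge4/\Lambda$ is rejected, and $1/\Lambda$ is acceptable. The trial point for $2/\Lambda$ lies in the smaller ball, where $F$ has Hessian $G'$ and $\omega,\vartheta$ are constant. Its test is exactly (4.7).
- In (c) the ratio is $1/\ell+o(1)$, because $\Lambda\nu^2=o(1)$. In (d) it is at least $M$. Both unit steps are accepted.

We now fix $i_0$ so large that all these statements hold.

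*Step 5: the criterion.* In (d) we have $v=0$ and $s^Ty>0$, so the update is made. In (a)–(c), $\|v\|\ge\beta^2\varrho/(C\sigma)$ and $\|h\|\le C\beta\Lambda$. Since $\beta\ge\varrho$,

$$\frac{\|v\|}{\|h\|}\ge\frac{\Lambda^{-1-2\chi}}{C\sigma}\ge\frac{\Lambda^{-\theta q}}{C\sigma}.$$

For $i>i_0$, the length of the preceding cycle gives $k\ge\Lambda^\theta/C$. The threshold in (2.1) is then at most $C\Lambda^{-\theta q}$. A sufficiently small $\sigma$ therefore makes (2.1) fail in (a)–(c) of all these cycles, and of the first cycle too.

By induction, Algorithm 2.1 generates the prescribed run. Both $u$ and $w$ tend to zero, so Assumption 3.1 holds. For $i>i_0$ we have $\Lambda\le Ck^2$, and hence

$$e_k\ge\beta/C=\Lambda^{-a'/2}/C\ge C^{-1}k^{-a'} .$$

Since $a'<a$, the theorem follows. □

In both examples the exponent $a'$ is $O(1/(\kappa\ln\kappa))$, where $\kappa=\delta^{-2}$ is the condition number of the reduced Hessian at the solution.

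## 5. Conclusions

For the $l_1$ merit function and convergent runs, the Lipschitz condition on the basis in [11] can be dropped for both criteria introduced there. For the Nocedal–Overton criterion it can be weakened to convergence of $Z_k$, but it cannot be dropped. Without it, each run has some polynomial rate, and no fixed power is valid for all problems. Among thresholds of order $k^{-q}$, the largest exponent that guarantees R-linear convergence under Assumption 3.1 is $q=1/2$.

The examples are worst cases. They use specially chosen initial points and matrices, and they carry $B_k$ across a change of basis without transforming it, as the algorithm of [11] does. We have not treated the Fletcher merit function. We also leave open whether the LU and QR examples can be made $C^\infty$, or extended to $\frac12<q\le1$.
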